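# The limits of the p-filter: exact dependence conditions for multi-layer FDR control

Claude

*Autonomous unpublished manuscript*

**Abstract**

The p-filter of Barber and Ramdas controls the false discovery rate (FDR) for several partitions of a list of hypotheses at once, provided that the p-values are positively dependent (PRDS). We determine how far this assumption can be relaxed. Fix any joint law with super-uniform nulls, allow any number of partitions, and allow non-null hypotheses with constant p-values to be added. We give an exact min–max formula for the worst-case ratio between the FDR of the p-filter and its guaranteed bound, which is the target level times the proportion of null groups. For uniform nulls, the bound holds in all such problems *if and only if* the lower-tail form of PRDS holds. No such converse is true for the Benjamini-Hochberg procedure.

We then fix the partitions and drop all dependence assumptions. For $G$ groups of size $s$, we find the exact worst-case inflation of the group FDR. It equals $\log G+\log s+O(1)$, whereas the existing reshaped p-filter pays a factor of order $\log G\cdot\log s$. We also characterize the thresholds at which any procedure valid under arbitrary dependence can detect rectangular blocks of equal p-values.

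## 1 Introduction

A large testing problem is often read at several resolutions. An imaging study may report voxels, time points and brain regions, and each of these lists should contain few errors. Barber and Ramdas [1] introduced the p-filter for this purpose. It takes any collection of partitions, or "layers", and returns one set of discoveries. In each layer, the FDR is at most the target level times the proportion of null groups.

This guarantee rests on positive regression dependence on a subset (PRDS). The condition is hard to verify, and in the fMRI analysis of [1] it is simply assumed. For the Benjamini-Hochberg (BH) procedure [2], PRDS is only a sufficient condition, so one might hope that the p-filter also needs much less.

We show that it does not. With suitable layers and some extra constant p-values, the threshold that the p-filter applies to one null can be made into essentially any monotone function of the other p-values. Combining this construction with Dilworth's theorem identifies the best constant in the guarantee of [1] for every joint law, the worst case being taken over layers and added constants. For uniform nulls, PRDS is then necessary as well as sufficient. The failure can be large. For independent Gaussian pairs with any fixed negative correlation, suitable means and added layers inflate the FDR to an arbitrary multiple of a small target level, while BH remains valid.

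If PRDS is in doubt, the levels must be corrected. The existing correction [13] pays one harmonic factor within groups and a second across groups. We show that these costs add rather than multiply, and we find the exact constant. For the $100\times100$ array simulated in [1], the correction for rows drops from $26.9$ to a number between $9.37$ and $9.79$, and it cannot be lowered further.

**Related work** The closest paper is that of Ramdas, Barber, Wainwright and Jordan [13], which extends the p-filter to arbitrary dependence by reshaping. Section 4 improves on that method. Blanchard and Roquain [4] isolated the inequality behind most FDR proofs and gave sufficient conditions for it, as does Lemma 1 of [1]. Our Lemma 1 gives a necessary and sufficient condition for it to hold for all monotone thresholds, with the exact constant. Goeman [9] discusses why PRDS is not necessary for BH, and [7, 12] show that Gaussian dependence can push BH above its level. Group FDR under negative association is bounded in [5].

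Under arbitrary dependence, the harmonic correction is due to Hommel [11] for the Simes test [14], and to Benjamini and Yekutieli [3] for BH. Its sharpness is shown in [10, 11], whose constructions we adapt to arrays. Our upper bounds use the treatment of Simes p-values and the telescoping argument from [1], and an integral bound from [4]. Those of Section 4 can also be read as statements about averages of calibrated e-values, and so they are close to [8, 16]. To our knowledge, the min–max formula, the converse, and the exact constant for grouped testing are new.

**Outline** Section 2 recalls the p-filter. Section 3 gives the exact dependence condition, and Section 4 treats arbitrary dependence. Section 5 concludes, and Appendix A contains the proofs.

## 2 Background

Let $P\in[0,1]^n$ be a vector of p-values with a nonempty set of nulls $\mathcal H^0\subseteq[n]$. We always assume that the nulls are super-uniform:
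$$\mathbb P\{P_i\le t\}\le t\quad\text{for all } i\in\mathcal H^0,\ t\in[0,1].\tag{1}$$
Vectors are ordered coordinatewise, and sets and functions are Borel. Target levels lie in $(0,1)$. We set $0/0=0$ and $h_n=1+\frac12+\dots+\frac1n$.

### 2.1 The p-filter

Layer $m\in[M]$ is a partition $A^m_1,\dots,A^m_{G_m}$ of the hypotheses, with target level $\alpha_m$. A group is null if all its members are null, and $\mathcal H^0_m$ is the set of null groups. For a set $S$ of hypotheses, let $S_m=\{g:A_g^m\cap S\ne\varnothing\}$. A procedure returning $\widehat S$ has
$$\mathrm{FDR}_m=\mathbb E\left[\frac{|\widehat S_m\cap\mathcal H^0_m|}{1\vee|\widehat S_m|}\right].$$

Write $P^A_{(k)}$ for the $k$th smallest p-value in a group $A$, and put $\mathrm{Simes}(P_A)=\min_k|A|P^A_{(k)}/k$. Call $S$ *self-consistent* if
$$\mathrm{Simes}(P_{A^m_g})\le\frac{\alpha_m|S_m|}{G_m}\quad\text{for all } m \text{ and all } g\in S_m.\tag{2}$$
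A union of self-consistent sets is self-consistent. The p-filter returns the largest such set, $\widehat S$.

This agrees with the definition by thresholds in [1]. The set returned there satisfies (2). Conversely, if $S$ satisfies (2), then the thresholds $\alpha_m|S_m|/G_m$ are admissible in the sense of [1], and they select a superset of $S$.

### 2.2 The guarantee under positive dependence

As in [1], PRDS will mean the lower-tail condition
$$t\mapsto\mathbb P\{P\in D\mid P_i\le t\}\text{ is nondecreasing, for all } i\in\mathcal H^0\text{ and all nondecreasing sets } D.\tag{3}$$
It is implied by the original condition of [3], which conditions on $P_i=t$. Theorem 4 of [1] states that, under (1) and (3), the p-filter satisfies
$$\mathrm{FDR}_m\le\alpha_m\cdot\frac{|\mathcal H^0_m|}{G_m}\quad\text{for all } m.\tag{4}$$

An *extension* of $P$ is a list obtained by appending finitely many non-null hypotheses with constant p-values. An extension introduces no new dependence, and it preserves both (1) and (3).

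## 3 The exact dependence condition

### 3.1 Monotone envelopes

Fix $\alpha\in(0,1)$. A p-filter whose levels are at most $\alpha$ cannot distinguish between p-values above $\alpha$. We therefore define the censored vector $\bar P$ by $\bar P_j=P_j$ if $P_j\le\alpha$, and $\bar P_j=1$ otherwise. Deleting coordinate $i$ gives $\bar P_{-i}$, which takes values in the compact set $E=([0,\alpha]\cup\{1\})^{n-1}$.

A family $(\nu_t)_{0<t\le\alpha}$ of probability measures on $E$ is *stochastically increasing* if $\nu_t(D)$ is nondecreasing in $t$ for every nondecreasing set $D$. For a null $i$, such a family is a *$c$-envelope* if
$$\mathbb P\{\bar P_{-i}\in B,\ P_i\le t\}\le c\cdot t\cdot\nu_t(B)\quad\text{for all } B\subseteq E,\ t\in(0,\alpha].\tag{5}$$
Let $\kappa_i(\alpha)$ be the infimum of the values $c\geq 0$ for which a $c$-envelope exists, with $\inf\varnothing=\infty$. Put $\kappa(\alpha)=\max_{i\in\mathcal H^0}\kappa_i(\alpha)$.

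Two familiar assumptions are special cases of (5). Under PRDS, the conditional laws of $\bar P_{-i}$ given $P_i\le t$ provide a $1$-envelope. If instead $\mathbb E[1/P_i]\le1$, so that $1/P_i$ is an e-value, there is a $1$-envelope that is constant in $t$, whatever the dependence. Indeed, any probability measure dominating $B\mapsto\mathbb E[\mathbf 1\{\bar P_{-i}\in B\}/P_i]$ will do.

Our main result says that $\kappa(\alpha)$ is exactly the constant that belongs in (4).

**Theorem 1.** *Let $P$ have any joint law satisfying* (1).

*(a) For every extension of $P$, every choice of layers, and all levels $\alpha_m\le\alpha$, the p-filter satisfies*
$$\mathrm{FDR}_m\le\kappa(\alpha)\cdot\alpha_m\frac{|\mathcal H^0_m|}{G_m}\quad\text{for all } m.$$

*(b) For every $c<\kappa(\alpha)$, there are an extension of $P$ and finitely many layers, all with level $\alpha$, for which*
$$\mathrm{FDR}_1>c\cdot\alpha\frac{|\mathcal H^0_1|}{G_1}.$$

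For uniform nulls, this gives a converse to the theorem of [1].

**Corollary 1.** *Suppose that every null p-value is uniform. Then* (4) *holds for all extensions, layers and levels if and only if $P$ satisfies* (3). *If only levels $\alpha_m\le\alpha$ are allowed, the exact condition is* (3) *with $\bar P\in D$ in place of $P\in D$, and with $t\in(0,\alpha]$.*

*Proof.* The censored condition provides a $1$-envelope, so it implies (4) by Theorem 1(a). Conversely, (4) forces $\kappa(\alpha)\le1$ by Theorem 1(b). Fix a nondecreasing set $D$ and $0<a<b\le\alpha$. Apply Lemma 1 below to the rule that equals $a$ when $\bar P\in D$ and $b$ otherwise. This gives
$$\mathbb P\{\bar P\in D\mid P_i\le a\}+\mathbb P\{\bar P\notin D\mid P_i\le b\}\le1,$$
which is the censored condition.

Censoring is a monotone map, so (3) implies the censored condition for every $\alpha$. For the reverse implication, let $\alpha\uparrow1$ and note that $\mathbb P\{\bar P\ne P\}\to0$. The endpoint $t=1$ follows by continuity. □

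### 3.2 Two lemmas

A *threshold rule* is a nonincreasing function $f:[0,1]^n\to[0,\alpha]$ that depends only on the censored version of its argument. For a null $i$, write
$$\Gamma_i(f)=\mathbb E\left[\frac{\mathbf 1\{P_i\le f(P)\}}{f(P)}\right].$$
A threshold rule is a *step rule* for $i$ if it has two further properties:

- It depends only on finitely many comparisons $P_j\le x$, with $j\ne i$ and $x\in\alpha\mathbb Q\cap(0,\alpha]$.
- It takes values in $\{2\delta,3\delta,\dots,R\delta\}$, for a positive $\delta\in\alpha\mathbb Q$ and an integer $R\ge2$ with $R\delta\le\alpha$.

The first lemma is a sharp form of the super-uniformity lemma of [1, 4]. It does not involve the p-filter, and may be useful for other procedures.

**Lemma 1.** *For each null $i$,*
$$\sup_{\text{threshold rules } f}\Gamma_i(f)=\sup_{\text{step rules } f}\Gamma_i(f)=\kappa_i(\alpha).$$
*If this number is finite, then a $\kappa_i(\alpha)$-envelope exists.*

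The second lemma says that the p-filter can carry out any step rule.

**Lemma 2.** *Let $f$ be a step rule for a null $i$, with parameters $\delta$ and $R$. Let $K\ge1$ be an integer with $(K+R-1)\delta\le\alpha$. The list formed by $K$ independent copies of $P$ has an extension, and a collection of layers, with the following properties. Layer 1 has $G_1=K+R-1$ groups, of which $K$ are null, and it has level $\alpha_1=G_1\delta$. Every other layer has two groups and level $\alpha$. The p-filter satisfies*
$$\mathrm{FDR}_1\ge\alpha_1\cdot\frac K{G_1}\cdot(1-R\delta)^{K-1}\cdot\Gamma_i(f).$$

### 3.3 Comparison with the BH procedure

Corollary 1 is false for BH. Let $P_1$ be a uniform null, fix $L\ge2$, and put $t_\ell=\alpha2^{\ell-L}$ for $\ell\in[L]$. The points $t_1,\dots,t_{L-1}$ cut $[0,1]$ into $L$ intervals. Let the non-null $P_{1+\ell}$ equal $0$ when $P_1$ lies in the $\ell$th interval, and $1$ otherwise.

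The sorted non-null p-values are constant. So BH behaves as it does under independence, and it satisfies (4) in every extension. However, the threshold rule $f(P)=\max(\{t_1\}\cup\{t_\ell:P_{1+\ell}=0\})$ has $\Gamma_1(f)=(L+1)/2$. Hence $\kappa(\alpha)\ge(L+1)/2$.

Theorem 1 concerns the bound (4), which includes the proportion of null groups. Taking $K$ large in Lemma 2 shows that the target level itself can also be exceeded, even under very simple dependence.

**Theorem 2.** *Let $(X_1,X_2)$ be bivariate normal with means $(0,\mu)$, unit variances and correlation $\rho\in(-1,0)$. Put $P_j=1-\Phi(X_j)$, so that $P_1$ is null. For every $\alpha\in(0,1)$ and $\Lambda<\infty$, there are a mean $\mu>0$, an extension of finitely many independent copies of $(P_1,P_2)$, and layers with levels $\alpha_m\le\alpha$, for which the p-filter has*
$$\mathrm{FDR}_1>\Lambda\alpha_1.$$
*On the same list, BH controls the overall FDR at every target level, and the p-filter run with layer 1 alone has $\mathrm{FDR}_1\le\alpha_1$.*

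The level $\alpha_1$ must be small when $\Lambda$ is large. The null groups in this example are independent singletons, so the FDR-linking theorem [15] gives $\mathrm{FDR}_1\le\alpha_1(1+\log(1/\alpha_1))$.

## 4 Multi-layer FDR control under arbitrary dependence

We now fix the layers and let the joint law vary, assuming only (1).

### 4.1 The worst-case FDR

Let $\Pi(G,s)=\{jk:j\in[G],\,k\in[s]\}$ be the set of distinct entries of the $G\times s$ multiplication table. For $v\in\Pi(G,s)$, let $v^-$ be the next smaller entry, with $1^-=0$. Define
$$C(G,s)=\sum_{v\in\Pi(G,s)}\frac{v-v^-}{v}.$$
Inserting extra points can only increase a sum of this form. Comparing the table with $\{1,\dots,s,2s,\dots,Gs\}$ and with $[Gs]$ therefore gives
$$h_G+h_s-1\le C(G,s)\le h_{Gs}.\tag{6}$$

**Theorem 3.** *(a) Under* (1) *alone, for any layers and levels, the p-filter satisfies*
$$\mathrm{FDR}_m\le\frac{\alpha_m}{G_m}\sum_{g\in\mathcal H^0_m}C(G_m,|A^m_g|)\le\alpha_mh_n\quad\text{for all } m.$$

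*(b) Consider a $G\times s$ array whose layers are its entries, rows and columns, all with a level $\alpha\le1/C(G,s)$. For every $G_0\in[G]$, there is a joint law with uniform nulls and $G_0$ null rows for which the row FDR equals $\alpha\,C(G,s)\,G_0/G$.*

Thus the Benjamini-Yekutieli correction $\alpha_m\mapsto\alpha_m/h_n$ protects every layer, and the Simes p-values need no separate adjustment. Taking $G=1$ or $s=1$ recovers the sharp constants of [11] and [10].

### 4.2 Reshaping once instead of twice

A *reshaping function* has the form $\gamma(x)=\mathbb E[Y\mathbf 1\{Y\le x\}]$ for a nonnegative random variable $Y$.

Consider a group $A$ of size $s$ in layer $m$, and let $j=|S_m|$. Condition (2) asks that $P^A_{(k)}\le\alpha_mjk/(G_ms)$ for some $k$. With unit weights and reshaped Simes p-values, the method of [13] replaces $jk$ by $\beta(j)\tilde\beta(k)$, for two reshaping functions $\beta$ and $\tilde\beta$. The standard choices give $jk/(h_{G_m}h_s)$.

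We instead reshape the product, and require
$$P^A_{(k)}\le\frac{\alpha_m\,\gamma(jk)}{G_ms}\quad\text{for some } k\in[s].\tag{7}$$
The reshaping function $\gamma$ is fixed in advance and may depend on the layer and the group. As before, there is a largest set $S$ for which every group that meets $S$ satisfies (7). We call the procedure that returns this set the *product filter*.

**Theorem 4.** *(a) Under* (1) *alone, the product filter satisfies* (4).

*(b) For any reshaping functions $\beta$ and $\tilde\beta$, there is a reshaping function $\gamma$ with $\gamma(jk)\ge\beta(j)\tilde\beta(k)$ for all $j,k$. Hence the discoveries of any doubly reshaped p-filter are contained in those of a product filter.*

*(c) Consider any procedure on a $G\times s$ array that controls the FDR of some layer at level $\alpha$ for all laws satisfying* (1). *Let $c(j,k)\in[0,1)$ for $j\in[G]$ and $k\in[s]$. Suppose that the procedure makes a discovery whenever the p-values equal $c(j,k)$ on some $j\times k$ subarray and equal $1$ elsewhere. Then there is a reshaping function $\gamma$ such that*
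$$c(j,k)\le\frac{\alpha\,\gamma(jk)}{Gs}\quad\text{for all } j,k.$$

Parts (a) and (c) match. The product filter for entries, rows and columns, run at level $\alpha$ with this $\gamma$ in all three layers, discovers every such subarray in full.

## 5 Conclusion

For uniform nulls, the PRDS assumption in the theorem of [1] cannot be weakened, as long as the theorem is to cover all layers, all levels and the addition of constant non-nulls. For general nulls, the exact condition is the existence of a $1$-envelope for each null. With no dependence assumption, one logarithmic correction is sufficient for all layers, and on arrays it is necessary.

Two questions remain open. Our converse uses a number of layers that depends on the law, and a weaker condition may suffice when only two or three layers are allowed. We have also not characterized the laws for which the weaker bound $\mathrm{FDR}_m\le\alpha_m$ always holds.

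## A Proofs

By (1), null p-values are almost surely positive. We use this without further comment.

### A.1 Proof of Theorem 1

*(a)* We follow [1], with Lemma 1 in place of their super-uniformity lemma. Fix a null group $A$ of size $s$ in layer $m$. Its members belong to the original list. Define
$$J=|\widehat S_m|,\qquad \widehat k=\max\left\{k\in[s]:P^A_{(k)}\le\frac{\alpha_mJk}{G_ms}\right\},\qquad f(P)=\frac{\alpha_mJ\widehat k}{G_ms},$$
with $\max\varnothing=0$. A self-consistent set stays self-consistent when p-values decrease, so $J$ and $\widehat k$ are nonincreasing in $P$. Both depend only on comparisons of p-values with numbers that are at most $\alpha$. Hence $f$ is a threshold rule.

If $A$ is discovered, then $\widehat k\ge1$ by (2), and at least $\widehat k$ members of $A$ have $P_i\le f(P)$. Therefore
$$\frac{\mathbf 1\{A\text{ is discovered}\}}{1\vee J}\le\frac{\alpha_m}{G_ms}\sum_{i\in A}\frac{\mathbf 1\{P_i\le f(P)\}}{f(P)}.$$
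By Lemma 1, the expectation is at most $\kappa(\alpha)\alpha_m/G_m$. Summing over null groups proves the claim.

*(b)* By Lemma 1, some null $i$ has a step rule $f$ with $\Gamma_i(f)>c$. By refining $\delta$ and enlarging $R$, we may assume that $R\delta=\alpha$. Now apply Lemma 2 with $K=1$. □

### A.2 Proof of Theorem 2

Fix an integer $L>2\Lambda$. Choose $x_1<\dots<x_L$ in $\alpha\mathbb Q\cap(0,\alpha]$ so that the quantiles $u_\ell=\Phi^{-1}(1-x_\ell)$ satisfy $u_\ell\ge u_{\ell+1}+2$. All limits below are as $\mu\to\infty$. Put
$$z_\ell=\frac{\mu-u_\ell-1}{|\rho|},\qquad t_\ell=1-\Phi(z_\ell).$$
The $z_\ell$ tend to infinity and have constant differences. So $t_1>\dots>t_L$ tend to zero, and $\log t_L/\log t_1\to1$.

Choose $\delta\in\alpha\mathbb Q$ with $\delta/t_1^{3/2}\to1$, and round each $t_\ell$ up to a multiple $\tilde t_\ell$ of $\delta$. Since $t_L/\delta\to\infty$, we have $\tilde t_\ell/t_\ell\to1$. Let $f(P)=\tilde t_\ell$ for the smallest $\ell$ with $P_2\le x_\ell$, and let $f(P)=\tilde t_L$ if there is no such $\ell$. For large $\mu$, this is a step rule with $R=\tilde t_1/\delta\sim t_1^{-1/2}$.

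Conditionally on $P_1\le t_\ell$, the overshoot $X_1-z_\ell$ tends to zero in probability. So $X_2$ converges in law to $\mathcal N(u_\ell+1,1-\rho^2)$, and it falls in $[u_\ell,u_\ell+2)$ with limiting probability greater than $2/3$. These $L$ intervals are disjoint, and $f(P)=\tilde t_\ell$ on the $\ell$th one. Hence $\liminf\Gamma_1(f)\ge2L/3$.

Apply Lemma 2 with $K=\lceil t_1^{-3/4}\rceil$. Then $\alpha_1\to0$, $K/G_1\to1$ and $KR\delta\to0$. So $\liminf\mathrm{FDR}_1/\alpha_1\ge2L/3>\Lambda$.

In layer 1 of that construction (Section A.6), the group p-values are $K$ independent uniforms and some constants. With this layer alone, the p-filter is BH applied to them, so $\mathrm{FDR}_1\le\alpha_1$ by [2].

Finally, run BH at any level $q$ on the whole list, which has length $N\ge2K$. Fix one pair and condition on all the others. Let $r$ be the number of discoveries when the null p-value $P_1$ of this pair is replaced by $0$. This null is rejected exactly when $P_1\le qr/N$, and there are then $r$ discoveries.

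Let $r_+$ and $r_-$ be the values of $r$ at $P_2=0$ and $P_2=1$. Then $r=r_+$ if $P_2\le qr_+/N$, and $r=r_-$ otherwise. Each of the two values contributes at most $q/N$ to the FDR. Summing over the pairs gives $\mathrm{FDR}\le2Kq/N\le q$. □

### A.3 Proof of Theorem 3

*(a)* We first prove a bound that is also needed for Theorem 4. Let $A$ be a null group, let $\gamma$ be a reshaping function given by $Y$, and let $\tau>0$. For any random positive integer $J$, we claim that
$$\mathbb E\left[\frac{\mathbf 1\{P^A_{(k)}\le\tau\gamma(Jk)\text{ for some } k\}}{J}\right]\le\tau|A|.\tag{8}$$
Put $\varphi(p)=\int_0^\infty\mathbf 1\{p\le\tau\gamma(x)\}\,x^{-2}\,dx$. By (1) and Tonelli's theorem,
$$\mathbb E[\varphi(P_i)]\le\tau\int_0^\infty\gamma(x)x^{-2}\,dx=\tau\,\mathbb P\{Y>0\}\le\tau .$$
If $P^A_{(k)}\le\tau\gamma(Jk)$, then $k$ members of $A$ have $\varphi(P_i)\ge1/(Jk)$. So $\sum_{i\in A}\varphi(P_i)\ge1/J$, and (8) follows.

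Now let $A$ have size $s$ in layer $m$, and write $C=C(G_m,s)$. Let $Y$ take each value $v\in\Pi(G_m,s)$ with probability $(v-v^-)/(vC)$. Then $\gamma(v)=v/C$ for every $v$ in the table. Apply (8) with $\tau=\alpha_mC/(G_ms)$ and $J=1\vee|\widehat S_m|$. By (2), the group $A$ contributes at most $\alpha_mC/G_m$ to $\mathrm{FDR}_m$. This gives the first inequality.

The second follows from (6) and the concavity of the sequence $(h_v)$, because the numbers $G_m|A^m_g|$, for $g\in[G_m]$, have average $n$.

*(b)* Write $n=Gs$. For each $v\in\Pi(G,s)$, fix one factorization $v=jk$ with $j\in[G]$ and $k\in[s]$. Put $j_0=\min(j,G_0)$ and
$$\pi_v=\alpha\cdot\frac{v-v^-}{v}\cdot\frac{G_0\,j}{G\,j_0}.$$
The last factor is at most one, so $\sum_v\pi_v\le\alpha C(G,s)\le1$.

With probability $\pi_v$, form a block from $j_0$ uniformly chosen null rows, any $j-j_0$ non-null rows, and $k$ independently and uniformly chosen columns. Give all entries of the block a common value $U$, uniform on $(\alpha v^-/n,\alpha v/n]$. With the remaining probability, the block is empty. Entries outside the block are uniform on $(\alpha,1]$.

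A given null entry lies in a block of type $v$ with probability $\pi_v(j_0/G_0)(k/s)=\alpha(v-v^-)/n$. Its density is therefore one on $(0,\alpha]$. The remaining mass is spread uniformly on $(\alpha,1]$, so the entry is uniform.

A block of type $v$ is self-consistent. Its entries are at most $\alpha v/n$, its rows have Simes p-values at most $sU/k\le\alpha j/G$, and its columns have Simes p-values at most $GU/j\le\alpha k/s$. No entry above $\alpha$ can be discovered, so $\widehat S$ is exactly the block. The row FDR is $\sum_v\pi_vj_0/j=\alpha C(G,s)G_0/G$. □

### A.4 Proof of Theorem 4

*(a)* Apply (8) to each null group $A$ of layer $m$, with $\tau=\alpha_m/(G_m|A|)$ and $J=1\vee|\widehat S_m|$.

*(b)* Let $\beta$ and $\tilde\beta$ be given by independent variables $Y$ and $\tilde Y$, and let $\gamma$ be given by $Y\tilde Y$. Then
$$\gamma(jk)=\mathbb E[Y\tilde Y\mathbf 1\{Y\tilde Y\le jk\}]\ge\mathbb E[Y\tilde Y\mathbf 1\{Y\le j,\ \tilde Y\le k\}]=\beta(j)\tilde\beta(k).$$

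*(c)* Write $n=Gs$. For $v\in[n]$, put $c^*(v)=\max\{c(j,k):jk\le v\}$, and let $c^*(0)=0$. Define
$$\Delta_v=c^*(v)-c^*(v-1),\qquad W=\sum_{v=1}^n\frac{n\Delta_v}{v},\qquad\lambda=\frac1{1\vee W}.$$
If $\Delta_v>0$, then $c^*(v)=c(j,k)$ for some pair with $jk=v$. For each such $v$, with probability $\lambda n\Delta_v/v$, give the value $c^*(v)$ to a uniformly chosen $j\times k$ subarray. Take these events to be disjoint, and set all remaining p-values to $1$.

Each entry equals $c^*(v)$ with probability $\lambda\Delta_v$, so (1) holds with every hypothesis null. The FDR in any layer is then the probability of a discovery, which is at least $\min(1,W)$. Since $\alpha<1$, we get $W\le\alpha$.

Let $Y=v$ with probability $n\Delta_v/(\alpha v)$, and let $Y=0$ with the remaining probability. Its reshaping function satisfies $\alpha\gamma(jk)/n=c^*(jk)\ge c(j,k)$. □

### A.5 Proof of Lemma 1

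Write $Q=\bar P_{-i}$, and let $\kappa^*$ be the supremum of $\Gamma_i$ over step rules. It is enough to show that a $c$-envelope forces $\Gamma_i(f)\le c$ for all threshold rules, and that a $\kappa^*$-envelope exists when $\kappa^*<\infty$.

**Step 1: an envelope bounds every rule.** Write $f(x,q)$ for the value of a threshold rule when coordinate $i$ is $x$ and the other coordinates are $q$. Define
$$g(q)=\sup\{x\in[0,\alpha]:x\le f(x,q)\}.$$
The set here is an interval containing $0$. So the supremum may be taken over rationals, and $g$ is Borel and nonincreasing.

Suppose that $P_i\le f(P)$. Then $P_i\le g(Q)$. Moreover, every $x\ge P_i$ in the interval satisfies $x\le f(x,Q)\le f(P)$, so $g(Q)\le f(P)$. Hence $\Gamma_i(f)\le\mathbb E[\mathbf 1\{P_i\le g(Q)\}/g(Q)]$.

Fix $\epsilon>0$. For $\ell\ge0$, put $t_\ell=\alpha(1+\epsilon)^{-\ell}$ and $D_\ell=\{g\le t_\ell\}$, which is a nondecreasing set. Given a $c$-envelope,
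$$\begin{aligned}
\Gamma_i(f)&\le\sum_{\ell\ge0}\frac{\mathbb P\{P_i\le t_\ell,\ Q\in D_\ell\setminus D_{\ell+1}\}}{t_{\ell+1}}\\
&\le(1+\epsilon)c\sum_{\ell\ge0}\big[\nu_{t_\ell}(D_\ell)-\nu_{t_\ell}(D_{\ell+1})\big]\\
&\le(1+\epsilon)c\sum_{\ell\ge0}\big[\nu_{t_\ell}(D_\ell)-\nu_{t_{\ell+1}}(D_{\ell+1})\big]\le(1+\epsilon)c.
\end{aligned}$$
Letting $\epsilon\to0$ gives $\Gamma_i(f)\le c$.

**Step 2: an envelope on a finite grid.** If $\kappa^*=0$, the rule $f\equiv\alpha$ shows that $\mathbb P\{P_i\le\alpha\}=0$, and any constant family is a $0$-envelope. So assume $0<\kappa^*<\infty$.

Fix $N\ge2$ and put $\delta=\alpha/N$. Let $T_N=\{2\delta,\dots,N\delta\}$ and $E_N=\{\delta,\dots,N\delta,1\}^{n-1}$. Let $Q_N\in E_N$ be $Q$ rounded up coordinatewise. On $T_N\times E_N$, define a strict partial order and weights by
$$(t,x)\prec(t',x')\iff t<t'\text{ and } x\le x',\qquad w(t,x)=\frac{\mathbb P\{P_i\le t,\ Q_N=x\}}{t}.$$
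Given an antichain $\mathcal A$, define a nonincreasing function on $E_N$ by
$$\psi(y)=\max\big(\{2\delta\}\cup\{t:(t,x)\in\mathcal A\text{ for some } x\ge y\}\big).$$
If $(t,y)\in\mathcal A$, then $\psi(y)=t$, since a larger value would come from an element of $\mathcal A$ above $(t,y)$. Now $f(P)=\psi(Q_N)$ is a step rule, so
$$w(\mathcal A)\le\sum_{y\in E_N}w(\psi(y),y)=\Gamma_i(f)\le\kappa^*.$$

Dilworth's theorem [6] says that a finite poset can be partitioned into as many chains as there are elements in its largest antichain. We use its weighted form. If every antichain has weight at most $\kappa^*$, then the chains can be given nonnegative masses, of total $\kappa^*$, so that the chains through each element have total mass at least its weight. For integer weights, this follows by replacing each element with that many pairwise incomparable copies. Rational weights follow by scaling, and real weights by compactness.

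Every chain in our poset extends to one with exactly one element $(t,x_t)$ for each $t\in T_N$. To extend it, fill each gap with the preceding value of $x$, or with the first value if none precedes. After normalizing the masses, we obtain a random nondecreasing path $(X^N_t)_{t\in T_N}$ in $E_N$ such that
$$\mathbb P\{P_i\le t,\ Q_N=x\}\le\kappa^*\,t\,\mathbb P\{X^N_t=x\}\quad\text{for all } t\in T_N,\ x\in E_N.\tag{9}$$

**Step 3: passing to the limit.** Let $N$ run over powers of two. The sets $T_N$ increase to a countable dense subset $T$ of $(0,\alpha]$ that contains $\alpha$. Extend each path $X^N$ to $T$ by rounding the index up to $T_N$.

The nondecreasing paths form a compact metrizable subset of $E^T$. So a subsequence of $X^N$ converges in law to a nondecreasing path $(X_t)_{t\in T}$. Since $Q_N\to Q$, (9) gives
$$\mathbb E[\phi(Q)\mathbf 1\{P_i\le t\}]\le\kappa^*\,t\,\mathbb E[\phi(X_t)]\tag{10}$$
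for all $t\in T$ and all continuous $\phi\ge0$ on $E$.

For $t\in(0,\alpha]\setminus T$, let $X_t$ be the limit of $X_u$ as $u\downarrow t$ within $T$. The extended path is nondecreasing, and (10) extends to $t$ by bounded convergence. An inequality between finite measures on $E$ that holds for all continuous $\phi\ge0$ also holds for all Borel sets. Hence the laws of the $X_t$ form a $\kappa^*$-envelope. □

### A.6 Proof of Lemma 2

**Clauses.** Let $\mathcal C$ be the finite set of comparisons on which $f$ depends. Fix $r\in\{3,\dots,R\}$. For each $p$ with $f(p)\ge r\delta$, take the comparisons in $\mathcal C$ that hold at $p$, and add the comparison $P_i\le R\delta$. Call the resulting set an *$r$-clause*. There are finitely many clauses.

If $p'$ satisfies the clause obtained from $p$, then $p\vee p'$ and $p$ satisfy the same comparisons in $\mathcal C$. So $f(p')\ge f(p\vee p')=f(p)\ge r\delta$. It follows that
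$$P\text{ satisfies some } r\text{-clause}\iff f(P)\ge r\delta\text{ and } P_i\le R\delta.\tag{11}$$

**Added hypotheses.** Add an *anchor* with p-value $0$. Let $y>0$ be the minimum of $\delta$ and all the cutoffs in $\mathcal C$. For each copy of $P$, each $r$ and each $r$-clause, add an *$r$-carrier* with p-value $y$. Call a carrier *live* if its copy satisfies its clause. Let $d$ be the total number of carriers.

**Test layers.** For each copy, and each comparison $P_j\le x$ in $\mathcal C\cup\{P_i\le R\delta\}$, we create one layer. Choose an integer $s$ such that $k=sx/\alpha$ is an integer and $sy/\alpha>d$. Then $d<k\le s$. The layer's *test group* has size $s$ and consists of:

- hypothesis $j$ of that copy;
- the carriers of that copy whose clause contains this comparison;
- new hypotheses with p-value $x$, enough to bring the count so far to $k$;
- $s-k$ new hypotheses with p-value $1$.

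The other group of this layer contains all remaining hypotheses of the final list. It includes the anchor, so its Simes p-value is $0$. We claim that
$$\text{the test group has Simes p-value at most }\alpha\iff P_j\le x.\tag{12}$$
The left side says that, for some $\ell\in[s]$, at least $\ell$ members have p-values at most $\alpha\ell/s$. If $P_j\le x$, then $\ell=k$ works. If $P_j>x$, then no $\ell$ works:

- For $\ell<k$, only carriers can qualify, and they do so only when $\ell\ge sy/\alpha>d$.
- For $\ell=k$, exactly $k-1$ members qualify.
- For $\ell>k$, at most $k$ members qualify, because $\alpha<1$.

This proves (12).

**Layer 1.** The $K$ copies of hypothesis $i$ are singleton groups. For each $r\in\{3,\dots,R\}$, the $r$-carriers of all copies form one group, whose Simes p-value is $y$. If there are no $r$-carriers, this group is instead a single new hypothesis with p-value $1$. All remaining hypotheses, including the anchor, form the last group.

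There are $G_1=K+R-1$ groups, and only the $K$ copies of $i$ are null groups. When $r$ groups are discovered, the threshold in (2) is $r\delta$.

**The output.** For $a\in[K]$, let $\mathcal E_a$ be the event that copy $a$ has $P_i\le f(P)$ and every other copy has $P_i>R\delta$. These events are disjoint. Work on $\mathcal E_a$, and let $r_a\delta$ be the value of $f$ at copy $a$. By (11), a live $r$-carrier exists exactly when $3\le r\le r_a$.

Let $S$ consist of the anchor, hypothesis $i$ of copy $a$, and all live carriers. Then $|S_1|=r_a$, and each group in $S_1$ has Simes p-value at most $r_a\delta$. If $S$ meets a test group, then the corresponding comparison holds. In that case $S$ meets both groups of the layer, so the threshold in (2) is $\alpha$, and the test group passes by (12). Thus $S$ is self-consistent, and $S\subseteq\widehat S$.

Conversely, a carrier that is not live lies in a test group whose Simes p-value exceeds $\alpha$. So does hypothesis $i$ of every copy other than $a$. None of these hypotheses can be discovered, and neither can a singleton group with p-value $1$. Hence $\widehat S_1=S_1$, and the false discovery proportion in layer 1 is $1/r_a$.

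By the independence of the copies and (1),
$$\mathrm{FDR}_1\ge\sum_{a=1}^K\mathbb E\left[\frac{\mathbf 1_{\mathcal E_a}}{r_a}\right]\ge K\delta\,(1-R\delta)^{K-1}\,\Gamma_i(f).$$
Since $K\delta=\alpha_1K/G_1$, the lemma follows. □
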